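# The Cost of Accuracy for Skylines with Imprecise Comparisons: A Trichotomy in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the threshold model of crowdsourcing, a worker who compares two objects on one feature may answer arbitrarily if their values are close. Anagnostopoulos, Fazzone, and Vettraino measure a skyline computed in this model by two errors: its *covering* $a$ and its *succinctness* $b$.

We determine, up to polylogarithmic factors, the randomized cost of every constant pair $(a,b)$, for $n$ objects in any fixed dimension $d\ge2$. The values are fixed in advance, and an adaptive adversary decides all close comparisons. If $a<1$ or $b<2$, no algorithm succeeds with probability $2/3$. If $1\le a<2$ and $2\le b<3$, the cost is $\tilde\Theta(n^{3/2})$. In every other case it is $\tilde\Theta(n)$. Thus near-linear cost has exactly two optimal accuracies, $(2,2)$ and $(1,3)$, and they cannot be combined. The second is achieved with cost polynomial in $d$.

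## CCS CONCEPTS

• **Information systems → Crowdsourcing**; • **Theory of computation** → *Design and analysis of algorithms.*

## KEYWORDS

Skyline algorithms; threshold model; adaptive adversary; randomized algorithms; lower bounds

## 1 INTRODUCTION

Suppose that an editor wants a shortlist of photographs, judged on sharpness, color, and composition. A photograph can be discarded if another one is better in all three respects. Those that remain form the *skyline*. Such qualities have no numerical scores, so the editor asks people to compare pairs, and people are unreliable when two photographs are similar.

The *threshold model* of Ajtai et al. [2] describes this situation. A comparison is correct when the two values differ by more than a threshold, and arbitrary otherwise. The exact skyline is then out of reach, and Anagnostopoulos, Fazzone, and Vettraino [4] proposed two measures for an approximate one. A shortlist is *$a$-covering* if every object has a substitute on the list that is at most $a$ thresholds worse in each feature. It is *$b$-succinct* if no listed object is more than $b$ thresholds worse than some other object in all features.

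Their algorithm SortedDims achieves $(a,b)=(2,2)$ with $O(dn^{3/2})$ comparisons. Their algorithm SingleDim achieves $(1,2)$ with $O(n^{3/2}+dn|S|)$ comparisons, where $S$ is the output. Random pivots make both cheaper in experiments, but leave these guarantees unchanged. So which accuracies require polynomially many paid comparisons per object? We answer this question in every fixed dimension.

**Theorem 1.1.** *Fix $d\ge2$ and constants $a,b\ge0$, and let $n\ge5$. Consider randomized algorithms that return an $a$-covering, $b$-succinct set with probability at least $2/3$, for every fixed input and every adaptive adversary. Their optimal number of comparisons is as follows.*

| | $b<2$ | $2\le b<3$ | $b\ge3$ |
|---|---|---|---|
| $a<1$ | impossible | impossible | impossible |
| $1\le a<2$ | impossible | $\tilde\Theta(n^{3/2})$ | $\tilde\Theta(n)$ |
| $a\ge2$ | impossible | $\tilde\Theta(n)$ | $\tilde\Theta(n)$ |

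Here $\tilde\Theta$ hides powers of $\log n$ whose exponent may depend on $d$.

**Contributions.** The theorem rests on three main results.

1. Accuracy $(2,2)$ can be achieved with $n(C\log n)^{d+1}$ comparisons in $(C\log n)^{d+1}$ batches, where $C$ is an absolute constant (Theorem 4.2).
2. Accuracy $(1,3)$ can be achieved with $d^2n\log^{O(1)}(dn)$ comparisons, in any dimension (Theorem 4.4).
3. If $a<2$ and $b<3$, randomized algorithms need $\Omega(n^{3/2})$ comparisons, already for $d=2$ (Theorem 5.1).

Theorem 4.6 and Proposition 5.2 supply the remaining bounds.

## 2 RELATED WORK

Ajtai et al. [2] studied maximum finding, selection, and sorting in the threshold model. They showed that deterministic maximum finding with constant error has polynomially superlinear cost. Acharya et al. [1] distinguished adversaries that fix all answers in advance from adaptive ones. Against the former, quicksort has error 2 and expected cost $O(n\log n)$. Against the latter it can be quadratic, but they showed that a maximum with error 2 can still be found with $O(n\log(1/\epsilon))$ comparisons and failure probability $\epsilon$. Trevisan [14] sorted with error 4 against adaptive adversaries using $O(n\log^2n)$ comparisons.

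The skyline problem in this model was defined in [4]. That paper also states a worst-case lower bound of $\Omega(dn^{4/3})$ for $d\ge2\log_2n$, and an output-dependent lower bound. Running SortedDims with Trevisan's sorter gives accuracy $(4,4)$. This is the best near-linear guarantee against adaptive adversaries that we know to follow from published work. Crowdsourced skylines have also been studied with error-free workers [5] and with independent errors, which repetition can correct [8, 9].

We use several earlier ideas. The recursion in Section 4.1 follows multidimensional divide and conquer [6, 11]. Lemma 4.1 and the leaves of that recursion build on the combination of random pivots with sampled scores in [1, 14]. The lemma also uses the expansion of random Cayley graphs [3]. Section 4.2 uses expander decomposition [10] and the Occam's razor argument [7]. Section 4.3 uses a multidimensional form of the uncovered set of a tournament [12].

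## 3 MODEL AND PROBLEM DEFINITION

### 3.1 The Skyline Problem

The input is a set $\mathcal U$ of $n\ge2$ elements. Each element $x$ has hidden coordinates $(x_1,\dots,x_d)\in\mathbb R^d$, which are fixed before the algorithm starts. Coordinates in the same dimension are distinct. The skyline consists of the elements that no other element exceeds in every coordinate.

### 3.2 The Threshold-Error Model

We rescale each dimension so that its threshold is 1. The algorithms never use the thresholds.

A comparison names two elements and a dimension. If the two coordinates differ by more than 1, the answer is correct. Otherwise an *adaptive adversary* chooses it. The adversary knows the input, the algorithm, and all queries made so far. Our upper bounds hold even if it also sees all coins tossed so far. Answers are stored, so no comparison is asked twice.

We write $x\succeq_i y$ if $x=y$ or $x$ is declared larger than $y$ in dimension $i$. Thus $x\succeq_i y$ implies $x_i\ge y_i-1$.

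A function $h$ from $\mathcal U$ to a totally ordered set is *monotone in dimension $i$* if
$$x_i>y_i+2\quad\Longrightarrow\quad h(x)\ge h(y).$$
Equivalently, $h(x)>h(y)$ implies $x_i\ge y_i-2$. For any *pivot* $z$, the indicator $h(v)=[v\succeq_i z]$ is monotone.

### 3.3 Basic Results

Besides the Chernoff–Hoeffding bounds, we use two known results.

**Theorem 3.1 ([2]).** *In one dimension, the deterministic algorithm 2-Sort uses at most $4n^{3/2}$ comparisons and lists the elements so that each is at most 2 below every later one. For each fixed integer $c\ge2$, deterministically finding an element within $c$ of the maximum takes $\Omega(n^{1+1/(2^c-1)})$ comparisons.*

The *volume* of a vertex set in a multigraph is the sum of its degrees. The *conductance* of a cut is its number of edges divided by the smaller volume of its two sides.

**Theorem 3.2 ([13]).** *If every cut of a connected multigraph has conductance at least $\phi$, then the second largest eigenvalue of its simple random walk is at most $1-\phi^2/2$. If a reversible chain $P$ has stationary distribution $\pi$, and all its nontrivial eigenvalues have absolute value at most $\lambda$, then $|P^t(u,v)/\pi(v)-1|\le\lambda^t/\min\pi$.*

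### 3.4 Skyline Under the Threshold Model

**Covering.** A set $S\subseteq\mathcal U$ is *$a$-covering* if for every $u\in\mathcal U$ some $s\in S$ has $s_i\ge u_i-a$ for all $i$.

**Succinctness.** An element $s$ is *$b$-safe from* $u$ if $s_i\ge u_i-b$ for some $i$. A set is *$b$-succinct* if each of its members is $b$-safe from every $u\in\mathcal U$.

A set with both properties is an *$(a,b)$-skyline*. In [4], $u$ ranges over the true skyline only. The definitions are equivalent, because every element is coordinatewise at most some skyline element.

**Cost and latency.** The *cost* is the worst-case number of comparisons. The *latency* is the number of batches of simultaneous comparisons.

If all dimensions coincide, every member of a $b$-succinct set is within $b$ of the maximum. By Theorem 3.1, all near-linear entries of Theorem 1.1 therefore require randomization.

## 4 ALGORITHMS

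We present algorithms for the accuracies $(2,2)$, $(1,3)$, and $(1,2)$, in this order. The first two replace sorting by a monotone *key*. Keys may have many ties, but a large tie gives information about the tied values. The following lemma is proved in Section 4.4.

**Lemma 4.1 (Keys).** *Let $X\subseteq\mathcal U$ have size $m\ge1$, let $i\in[d]$, let $0<\varepsilon\le1/100$, and let $k$ be a positive integer. There is a randomized construction of a key $\kappa$ on $\mathcal U$. The keys of all of $X$ take $2km$ comparisons, and the key of any other element takes $3k$, in one batch in both cases. With probability at least $1-9n^2e^{-k\varepsilon^2/2}$, the following hold whatever the adversary answers.*

- **(K1)** *$\kappa$ is monotone in dimension $i$.*
- **(K2)** *For each $v\in\mathcal U$, at most $13\varepsilon m$ elements $u\in X$ have both $\kappa(u)\ge\kappa(v)$ and $u_i<v_i-2$.*
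- **(K3)** *If more than $m/2$ elements of $X$ share a key, any two of them differ by at most 3 in dimension $i$.*
- **(K4)** *If more than $0.9m$ elements of $X$ share a key and $x$ is one of them, then at most $0.6m$ elements $u\in X$ have $u_i<x_i-1$.*

### 4.1 Algorithm Shadow

**Theorem 4.2.** *There is an absolute constant $C$ such that, for every $d\ge1$, a $(2,2)$-skyline can be computed with probability at least $1-1/n$, with cost $n(C\log n)^{d+1}$ and latency $(C\log n)^{d+1}$.*

For $I\subseteq[d]$, write $x\gg_I y$ if $x_i>y_i+2$ for all $i\in I$.

Discarding a covered element $x$ is risky, because $x$ may be the only evidence that some $y$ must not be output. We therefore discard by a predicate that discards $y$ whenever it discards an $x\gg_I y$.

Given $X\subseteq\mathcal U$ and a nonempty $I\subseteq[d]$, Shadow returns a set $S\subseteq X$ and a predicate $g:\mathcal U\to\{0,1\}$. The predicate is a procedure, and it makes comparisons only when it is evaluated. We will prove four properties.

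- **(G1)** No $s\in S$ and $x\in X$ satisfy $x\gg_I s$.
- **(G2)** $g(x)=1$ for all $x\in X$.
- **(G3)** If $g(v)=1$, then some $s\in S$ has $s_i\ge v_i-2$ for all $i\in I$.
- **(G4)** For all $x,y\in\mathcal U$, if $g(x)=1$ and $x\gg_I y$, then $g(y)=1$.

Set $\varepsilon=1/(300d)$. The value of $k$ is chosen below. A *frame* consists of a set $X_0\supseteq X$ and keys $\kappa_i$, for $i\in I$, built on $X_0$ by Lemma 4.1. Let $c_i$ be a median key: at most half of $X_0$ has a key above $c_i$, and at most half has a key below it. Each recursive call inherits its parent's frame.

**Algorithm 1: Shadow(X, I)**

```
 1  if X is empty then return (∅, g ≡ 0)
 2  if there is no frame, or |X| ≤ 0.9|X0|, then build a new frame with X0 = X
 3  if κ_i(x) > c_i for some x ∈ X, i ∈ I then h(v) := [κ_i(v) > c_i]
 4  else if κ_i(x) < c_i for some x ∈ X, i ∈ I then h(v) := [κ_i(v) ≥ c_i]
 5  else
 6      choose any i ∈ I and draw k independent uniform pivots from X
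 7      for each pivot z, find the fraction q(z) of x ∈ X with x ⪰_i z
 8      if some pivot z has 0.1 ≤ q(z) ≤ 0.9 then h(v) := [v ⪰_i z]
 9      else                                             // a leaf
10          S := {pivots z : q(z) < 0.1}
                 ∪ {x ∈ X : x ⪰_i z for more than 3k/4 of the k pivots}
11          return S and g(v) := [κ_j(v) ≤ c_j for all j ∈ I]
12  X+ := {x ∈ X : h(x) = 1};   X− := X \ X+
13  (S1, g1) := Shadow(X+, I)
14  (S2, g2) := Shadow(X+, I \ {i}),   or (S1, g ≡ 1) if I = {i}
15  Y := {x ∈ X− : g2(x) = 0};   (S3, g3) := Shadow(Y, I)
16  return S1 ∪ S2 ∪ S3 and
        g(v) := g1(v) ∧ g2(v)   if h(v) = 1
                g2(v) ∨ g3(v)   if h(v) = 0
```

For a call that reaches line 6, define
$$T=\{x\in X:x_i\ge\max_{u\in X}u_i-1\},\qquad B_v=\{u\in X:u_j<v_j-2\text{ for some }j\in I\},$$
where $v\in\mathcal U$. These $n+1$ sets are determined before the pivots are drawn.

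Call an execution *good* if all keys satisfy (K1)–(K4), and at every line 6 the fraction of pivots in each of these sets is within $\varepsilon$ of its density in $X$.

**Lemma 4.3.** *In a good execution, every call satisfies (G1)–(G4).*

*Proof.* We use induction on the recursion. The case $X=\emptyset$ is trivial.

*Leaves.* Let $m=|X_0|$. We have $|X|>0.9m$, and $\kappa_j\equiv c_j$ on $X$ for every $j\in I$. This gives (G2), and (K1) gives (G4).

By (K4), $|X\setminus T|\le0.6m<\frac23|X|$. Hence $T$ contains more than a third of $X$ and at least $k/4$ of the pivots. Each $s\in S$, of either kind, therefore satisfies $s\succeq_i t$ for some $t\in T$. So $s_i\ge\max_{u\in X}u_i-2$, which proves (G1).

For (G3), let $g(v)=1$. Every $u\in X$ has $\kappa_j(u)\ge\kappa_j(v)$ for all $j\in I$. By (K2),
$$|B_v|\le13\varepsilon dm<|X|/20.$$
So fewer than $k/10$ pivots lie in $B_v$. We need a member of $S$ outside $B_v$.

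If at least $k/10$ pivots have $q<0.1$, one of them will do. Otherwise more than $0.9k$ pivots have $q>0.9$. The relation $x\succeq_i z$ then fails for less than a $0.19$ fraction of the element–pivot pairs. By Markov's inequality, $|S|\ge0.24|X|>|B_v|$.

*Internal calls.* The function $h$ is monotone in dimension $i$. Both $X^+$ and $X^-$ are nonempty. This is clear for line 8. For lines 3 and 4, the side that excludes the key $c_i$ is nonempty and has size at most $|X_0|/2<|X|$. In particular $S_1\ne\emptyset$, by (G2) and (G3) for line 13.

(G2) On $X^+$ we have $g_1=g_2=1$. An element of $X^-$ either has $g_2=1$, or lies in $Y$ and has $g_3=1$.

(G3) If $g_1(v)=1$ or $g_3(v)=1$, induction applies. In the remaining case, $h(v)=0$ and $g_2(v)=1$. Then some $s\in S_2$ has $s_j\ge v_j-2$ for all $j\in I\setminus\{i\}$. Since $h(s)>h(v)$, also $s_i\ge v_i-2$.

(G4) Let $x\gg_I y$ and $g(x)=1$. Then $h(x)\ge h(y)$, and by induction $g_r(y)\ge g_r(x)$ for $r=1,2,3$. If $h(x)=h(y)$, we are done. Otherwise $h(x)=1$ and $h(y)=0$. Then $g_2(x)=1$, so $g_2(y)=1$, and so $g(y)=1$.

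(G1) Suppose that $x\gg_I s$ with $x\in X$ and $s\in S$. If $s\in S_1\cup S_2$, monotonicity puts $x$ in $X^+$, contrary to the induction hypothesis. If $s\in S_3$, induction gives $x\notin Y$, so $g_2(x)=1$. Then $g_2(s)=1$, contrary to $s\in Y$. ∎

*Proof of Theorem 4.2.* Run Shadow$(\mathcal U,[d])$. In a good execution, (G1)–(G3) say that the output is a $(2,2)$-skyline. The resource bounds below hold in every execution.

*Depth.* Along a path of the recursion, each new frame is at most $0.9$ times as large as the previous one. A child keeps its parent's frame only after a cut from line 3 or 4, and only on the side containing the key $c_i$. Within a frame, each of these $2d$ cuts occurs at most once on the path. So a path has at most
$$D=(2d+1)\lfloor1+\log_{10/9}n\rfloor$$
calls with nonempty $X$.

*Cost.* Say that $v$ *visits* a call with nonempty $X$ if $v\in X$ or the call's predicate is evaluated at $v$. From an internal call, $v$ can go on to the call in line 14, which drops a dimension. It can also go on to one of the calls in lines 13 and 15, as determined by $h(v)$. Its visits thus correspond to binary words of length less than $D$ with at most $d-1$ drops. Their number is at most
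$$M=\sum_{j=1}^d\binom Dj\le(eD/d)^d=(O(\log n))^d.$$
Each visit accounts for $O(dk)$ comparisons, so the cost is $O(nMdk)$.

*Failure probability.* There are at most $nM$ nonempty calls, and each uses fresh randomness. By Lemma 4.1 and Hoeffding's bound, a call violates goodness with conditional probability $O(dn^2e^{-k\varepsilon^2/2})$. Some $k=O(d^3\log n)$ therefore makes the execution good with probability at least $1-1/n$. Powers of $d$ are absorbed into $C^{d+1}$.

*Latency.* A predicate can be evaluated on any set of elements in $O(D)$ batches. Line 13 runs in parallel with lines 14 and 15. The latency with remaining depth $r$ and $j$ dimensions thus satisfies
$$\Lambda(r,j)\le O(D)+\Lambda(r-1,j-1)+\Lambda(r-1,j),$$
with $\Lambda(0,\cdot)=\Lambda(\cdot,0)=0$. This gives $\Lambda(D,d)=O(DM)$. ∎

### 4.2 Algorithm Sieve

**Theorem 4.4.** *For every $d\ge1$, a $(1,3)$-skyline can be computed with probability at least $1-1/n$ and cost $d^2n\log^{O(1)}(dn)$. The exponent of the logarithm is an absolute constant.*

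To obtain covering 1, we discard an element only after an output element has beaten it in every dimension. We cannot afford to try all pairs. The next lemma turns a collection of failed attempts into a rule with a short description, which also settles pairs that were never tried.

A *rule* partitions $\mathcal U$ into clusters and gives each element a score $\tau$. It *clears* the pair $(y,x)$ if $y$ and $x$ lie in the same cluster and $\tau(y)>\tau(x)$. Only the order of the scores matters, so there are at most $n^{2n}$ different rules.

**Lemma 4.5.** *Let $X,Y\subseteq\mathcal U$ be disjoint, and let $N\ge2$. Let $G$ be a bipartite multigraph with $E\le N$ edges $(y,x)\in Y\times X$, each satisfying $y\succeq_i x$. Put*
$$\phi=\frac1{4\log_2(2N)},\qquad t=\lceil\phi^{-2}\ln(2N)\rceil.$$
*With $O(Et^4\log N)$ comparisons we can find a rule such that, with probability at least $1-N^{-5}$:*

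*(a) every cleared pair $(y,x)\in Y\times X$ has $y_i\ge x_i-3$;*

*(b) at least $E/(144t)$ edges of $G$ are cleared.*

*Proof.* All comparisons are in dimension $i$.

*Clusters.* While some component has a cut of conductance below $\phi$, delete the edges of that cut. Charge them evenly to the edge endpoints on the side of smaller volume. Each charge is less than $\phi$. An endpoint is charged at most $\log_2(2N)$ times, since the volume of its component at least halves each time. So at most $E/2$ edges are deleted. The final components are the clusters, and all other elements are singleton clusters.

Fix a cluster with $m\ge1$ edges. Let $\pi(x)=\deg(x)/m$ on its $X$-side. Let $P$ be the chain whose step $x\to y\to x'$ consists of two moves of the simple random walk. It is reversible with respect to $\pi$, and its nonzero eigenvalues are the squares of the positive eigenvalues of that walk. Theorem 3.2 gives
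$$|P^t(u,v)/\pi(v)-1|\le Ne^{-t\phi^2}\le1/2.$$

A *bridge* from $u$ to $v$ is a walk of $t$ steps of $P$ from $u$, conditioned to end at $v$. It traverses $2t$ edges. If $u$ and $v$ are independent samples from $\pi$, every walk is at most twice as likely under the bridge as under the stationary chain. So each of the $2t$ positions holds any given edge with probability at most $2/m$.

*A trial.* Draw three independent samples from $\pi$. Let each in turn be the pivot $z$, draw a bridge between the other two, and compare $z$ with all $X$-vertices of that bridge.

Each step of each bridge produces two *records*, one for each of its edges. Suppose that the step uses the edges $(y,x)$ and $(y,x')$. The record for $(y,x)$ consists of that edge, the pivot $z$, and the bits
$$\alpha=[x\succeq_i z\text{ or }x'\succeq_i z],\qquad\beta=1-[z\succeq_i x].$$
Always $\alpha\ge\beta$. The record is a *gap* if $\alpha>\beta$.

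At least one of the $6t$ records is a gap. Indeed, any three samples, distinct or not, can be named so that $u\succeq_i z\succeq_i v$. Follow the bridge of this pivot from $u$ to $v$. Let $x$ be the first $X$-vertex after the start with $z\succeq_i x$. The preceding $X$-vertex $x'$ has $x'\succeq_i z$, so this step produces a gap.

After receiving the answers, keep one of the $6t$ records uniformly at random. Whatever the adversary has done, it is a gap with conditional probability at least $1/(6t)$. Its edge and pivot depend only on our coins. The pivot has distribution $\pi$ and is independent of the edge.

*Many trials.* Run $R=mK$ trials, where $K=\lceil C_0t^3\log N\rceil$. Put $\eta=1/(96t)$. Call an edge *frequent* if it has at least $K/(48t)$ kept records. For a large enough constant $C_0$, the Chernoff–Hoeffding bounds give the following in all clusters, with probability at least $1-N^{-5}$.

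1. At least $R/(12t)$ kept records are gaps.
2. No edge has more than $3K$ kept records.
3. For every frequent edge and every initial segment of the cluster's $X$-side, ordered by coordinate $i$, the fraction of the edge's pivots in the segment is within $\eta$ of the segment's $\pi$-measure.

For item 3, condition on the sequence of kept edges. The pivots remain independent samples from $\pi$.

For a frequent edge $f$, let $\bar\alpha(f)$ and $\bar\beta(f)$ be the averages of its bits. For $y\in Y$ and $x\in X$, set
$$\tau(y)=\max_{f\ni y}\bar\alpha(f),\qquad\tau(x)=2\eta+\min_{f\ni x}\bar\beta(f).$$
Here $f$ ranges over frequent edges, $\max\emptyset=-\infty$, and $\min\emptyset=+\infty$.

*Proof of (a).* In a record at $y$, $\alpha=1$ implies $z_i\le y_i+2$. In a record at $x$, $z_i<x_i-1$ implies $\beta=1$. Hence
$$\tau(y)\le\pi\{z:z_i\le y_i+2\}+\eta,\qquad\tau(x)\ge\pi\{z:z_i<x_i-1\}+\eta.$$
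If $x_i>y_i+3$, it follows that $\tau(y)\le\tau(x)$.

*Proof of (b).* Infrequent edges hold at most $R/(48t)$ records. Frequent edges with $\bar\alpha-\bar\beta\le2\eta$ hold at most $2\eta R=R/(48t)$ gaps. So at least $R/(24t)$ gaps lie on frequent edges with $\bar\alpha-\bar\beta>2\eta$. These edges are cleared, and by item 2 there are at least $m/(72t)$ of them. Summing over the clusters proves (b).

Each trial costs at most $3(t+1)$ comparisons, which gives the stated cost. ∎

*Proof of Theorem 4.4.* Algorithm Sieve has three stages.

*Stage 1: ranks.* In each dimension $i$, apply Lemma 4.1 to $\mathcal U$ with $\varepsilon=1/100$ and $k=\Theta(\log(dn))$. Order the elements by key. Leave tied any class of equal keys that holds more than half of the current set, and refine every other class recursively in the same way.

The depth is at most $1+\log_2n$, so the total cost is $O(dn\log^2(dn))$. With probability at least $1-1/(2n)$, (K1) and (K3) hold throughout. The resulting ranks $r_i$ then satisfy
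$$r_i(x)>r_i(y)\Rightarrow x_i\ge y_i-2,\qquad r_i(x)=r_i(y)\Rightarrow|x_i-y_i|\le3.\tag{1}$$

Let $X$ consist of the elements that no other element strictly outranks in every dimension. By (1), $X$ is 3-succinct. Let $Y=\mathcal U\setminus X$.

In the next two stages, we *discard* $y\in Y$ as soon as a tested $x\in X$ has $x\succeq_i y$ for all $i$. The output is $X$ together with the surviving elements of $Y$, so it is 1-covering. It remains to make every survivor 3-safe from all elements.

*Stage 2: safety from $Y$.* For each $y\in Y$, start with $A=X$. While $A\ne\emptyset$, choose $s\in A$ such that, for every $i$, at least $|A|/d$ elements $u\in A$ have $r_i(u)\le r_i(s)$. Such an $s$ exists, because each dimension rules out fewer than $|A|/d$ elements.

Compare $s$ with $y$ in all dimensions. If $y$ is discarded, stop. Otherwise $y\succeq_i s$ for some $i$. Remove from $A$ all $u$ with $r_i(u)\le r_i(s)$, and repeat. This costs $O(d^2\log n)$ comparisons for each $y$.

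Suppose that $y$ survives, and let $v\in Y$. By transitivity, some $u\in X$ strictly outranks $v$ in every dimension. When $u$ left $A$, we had $y\succeq_i s$ and $r_i(s)\ge r_i(u)>r_i(v)$. By (1), $y_i\ge s_i-1\ge v_i-3$.

*Stage 3: safety from $X$.* Let $N=\lceil C_1dn\log^4(dn)\rceil$ for a large constant $C_1$. Take $t=O(\log^3N)$ from Lemma 4.5, and put $\rho=1/(144t)$. Start with $H=Y\times X$. Perform the following round $\lceil4\rho^{-1}\ln n\rceil$ times, stopping early if $H$ is empty.

1. Draw $N$ independent uniform pairs $(y,x)$ from $H$, and compare each in all dimensions.
2. If a drawn pair does not discard its $y$, put it in a multigraph $G_i$, for one $i$ with $y\succeq_i x$.
3. Apply Lemma 4.5 to each $G_i$.
4. Delete from $H$ every pair whose $y$ is discarded, and every pair cleared by one of the $d$ rules.

By Lemma 4.5(b), the deleted set contains at least $\rho N$ of the draws. This set is specified by a subset of $Y$ and $d$ rules. It therefore belongs to a family of at most $2^nn^{2dn}$ subsets of $H$, and this family is fixed before the draws.

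A fixed set of density below $\rho/2$ receives at least $\rho N$ draws with probability at most $e^{-\rho N/6}$. For large $C_1$ we have $2^nn^{2dn}e^{-\rho N/6}\le N^{-5}$. So, except with probability $(d+1)N^{-5}$, all the rules of a round are valid and the round deletes at least a $\rho/2$ fraction of $H$.

With probability at least $1-1/(2n)$, this happens in every round. Since $|H|<n^2$ at the start, $H$ ends up empty. For a survivor $y$, every pair $(y,x)$ has then been cleared. By Lemma 4.5(a), $y$ is 3-safe from all of $X$.

Stage 3 costs $O\big(t\log n\cdot(dN+Nt^4\log N)\big)=d^2n\log^{O(1)}(dn)$. ∎

### 4.3 Algorithm Blocks

SingleDim [4] achieves accuracy $(1,2)$, but its cost bound is quadratic when the output is large. To complete the classification, we need a bound independent of the output size.

**Theorem 4.6.** *A $(1,2)$-skyline can be computed deterministically with $O(d^2n^{3/2}\log^2n)$ comparisons.*

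*Proof.* Here "safe" means 2-safe. Sort $\mathcal U$ in dimension 1 by 2-Sort. This gives a list $V$ in which each element is safe from all later ones. Let $\ell=\lceil\sqrt n\rceil$.

For each $x\in V$, maintain a set $R(x)$, which initially contains all later elements. An element is removed from $R(x)$ only when it is discarded or is shown to be safe from $x$.

*Blocks.* In each iteration, remove the first $\ell$ elements of $V$, or all of them if fewer remain. Call this block $B$, and compare all its pairs in all dimensions. For $x\in B$, let $O_i(x)=\{u\in B:x\succeq_i u\}$.

Say that $x'\ne x$ *supersedes* $x$ if $O_i(x')\supseteq O_i(x)$ for all $i$. This is a strict partial order. Add its set $W$ of maximal elements to the output.

Every element of $B\setminus W$ is beaten in all dimensions by some member of $W$. Every $s\in W$ is safe from every other $x\in B$: since $x$ does not supersede $s$, there are $i$ and $u$ with $s\succeq_i u\succeq_i x$.

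*Certificates.* A *certificate* is a set of at most $2d\ln n+1$ pairs $(s,i)\in W\times[d]$ whose sets $O_i(s)$ together contain $B$. An element $y$ *passes* it if $y\succeq_i s$ for all its pairs. In that case $y$ is safe from all of $B$.

The following *search* finds either a certificate that $y$ passes, or a member of $W$ that beats $y$ in all dimensions. Start with $A=B$. Choose $x\in A$ with $|O_i(x)\cap A|\ge|A|/(2d)$ for all $i$. Such an $x$ exists. Among any $j$ elements, one has more than $j/2$ of them in its set $O_i$, so each dimension rules out fewer than $|A|/d$ elements.

Take $s\in W$ equal to or superseding $x$, and compare it with $y$ in all dimensions. If $s$ always wins, stop. Otherwise record one pair $(s,i)$ with $y\succeq_i s$, remove $O_i(s)$ from $A$, and repeat until $A$ is empty. The search costs $O(d^2\log n)$.

*Filtering.* Process the remaining $x\in V$ from last to first. Each will either get a certificate for $B$ or be discarded. So when $x$ is processed, every $y\in R(x)$ already has a certificate.

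While $x$ has no certificate and $R(x)\ne\emptyset$, do the following. Call a pair *popular* if it occurs in the certificates of at least $|R(x)|/(\ell d)$ members of $R(x)$. There are at most $\ell d$ pairs, so some member's certificate has only popular pairs. Test $x$ on that certificate.

- If $x$ passes, it adopts the certificate.
- Otherwise $s\succeq_i x$ for a popular pair $(s,i)$. Every $y$ whose certificate contains this pair is safe from $x$. Remove all these $y$ from $R(x)$.

If $x$ still has no certificate when $R(x)$ is empty, run the search for $x$. Discard $x$ if the search finds a member of $W$ that beats it in all dimensions.

*Correctness.* Every omitted element is beaten in all dimensions by an output element, so the output is 1-covering. An output element $y$ is safe from later elements by sorting, from its own block by maximality, and from earlier blocks by its certificates. Any other element $x$ precedes $y$ and was discarded while $y$ was in $V$. At that time $R(x)$ was empty, so $y$ is safe from $x$.

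*Cost.* There are $O(\sqrt n)$ iterations. Sorting and the comparisons within blocks cost $O(dn^{3/2})$. In each iteration, an element has at most one passed test or one search. Each failed test shrinks $R(x)$ by a factor of $1-1/(\ell d)$. So $x$ fails $O(\ell d\log n)$ tests in the whole execution, at cost $O(d\log n)$ each. Summing gives the bound. ∎

### 4.4 Construction of the Keys

*Proof of Lemma 4.1.* We omit the dimension, and write $v$ for $v_i$ in inequalities.

*Construction.* Draw $k$ independent uniform pivots $z^1,\dots,z^k$ from $X$. Let $w(v)\in\{0,1\}^k$ have entries $[v\succeq z^r]$, and let $p(v)$ be its fraction of ones.

Next, index $X$ by $\mathbb Z_m$ and draw independent uniform shifts $s_1,\dots,s_k\in\mathbb Z_m$. For each $j\in\mathbb Z_m$ and $r\in[k]$, play a *match* between the elements at positions $j$ and $j+s_r$. A match of an element with itself counts as one win and one loss.

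The element at position $j$ thus has $2k$ opponents, at positions $j\pm s_r$. An element outside $X$ is given the opponents at positions $\pm s_r$. The *score* $\sigma(v)$ is the number of wins of $v$ divided by $2k$. The average score on $X$ is exactly $1/2$.

Define
$$c(v)=\begin{cases}0&\text{if }\sigma(v)<p(v)-2\varepsilon,\\1&\text{if }|\sigma(v)-p(v)|\le2\varepsilon,\\2&\text{if }\sigma(v)>p(v)+2\varepsilon.\end{cases}$$
Let $\mathrm{id}(v)=0$ if $c(v)=1$. Otherwise let $\mathrm{id}(v)$ be a positive number unique to $v$. The key is
$$\kappa(v)=(w(v),c(v),\mathrm{id}(v)),$$
ordered lexicographically. Two distinct elements with equal keys have $c=1$ and the same $p$, so their scores differ by at most $4\varepsilon$.

*The sampling event.* We require two things of the random draws.

1. For every initial segment of $X$ in the order of values, its share of the pivots, and its share of the opponents of each $v\in\mathcal U$, are within $\varepsilon$ of its density.
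2. For every nonzero $j\in\mathbb Z_m$, we have $\lambda_j:=\frac1k\sum_r\cos(2\pi js_r/m)\ge-\varepsilon$.

Each quantity is an average of $k$ independent bounded variables, and each cosine has mean zero. By Hoeffding's bound, the requirements fail with probability at most
$$2(n+1)^2e^{-2k\varepsilon^2}+ne^{-k\varepsilon^2/2}\le9n^2e^{-k\varepsilon^2/2}.$$
They do not involve the answers. Assume that they hold.

Let $L(\theta)$ and $\bar L(\theta)$ be the fractions of $X$ with value $<\theta$ and $\le\theta$, respectively. By requirement 1,
$$\sigma(v),\ p(v)\in[L(v-1)-\varepsilon,\ \bar L(v+1)+\varepsilon].\tag{2}$$
Let $B\subseteq X$ have density $\mu$. By requirement 2 and Parseval's identity, the number of matches with both players in $B$ is
$$km\Big(\mu^2+\sum_{j\ne0}|\widehat{1_B}(j)|^2\lambda_j\Big)\ge km(\mu^2-\varepsilon\mu).\tag{3}$$

*(K1).* Let $x>y+2$. Then $w(x)\ge w(y)$ in every entry, so we may assume that $w(x)=w(y)$. Let $p$ be their common fraction of ones. Since $\bar L(y+1)\le L(x-1)$, (2) gives $\sigma(x)\ge p-2\varepsilon$ and $\sigma(y)\le p+2\varepsilon$. So $c(x)\ge1\ge c(y)$, and $\kappa(x)\ge\kappa(y)$.

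*(K2).* Let $B$ be the set in question, and let $\mu$ be its density. By (K1), each $u\in B$ has $\kappa(u)=\kappa(v)$, so $\sigma(u)\ge\sigma(v)-4\varepsilon$.

All wins of $u$ are against opponents of value below $v-1$. The fraction of its opponents that have such values is at most
$$L(v-1)+\varepsilon\le\sigma(v)+2\varepsilon\le\sigma(u)+6\varepsilon.$$
So $u$ loses at most $12\varepsilon k$ matches against them. In particular, it loses at most that many inside $B$. Every match inside $B$ has a loser, so (3) gives $km(\mu^2-\varepsilon\mu)\le12\varepsilon k\mu m$. Hence $\mu\le13\varepsilon$.

Exchanging wins and losses proves the mirror statement: at most $13\varepsilon m$ elements $u\in X$ have $\kappa(u)=\kappa(v)$ and $u>v+2$.

*(K3).* Suppose that $x>y+3$ and $\kappa(x)=\kappa(y)$. Split the elements of $X$ with this key into three groups.

- Those of value at most $y+1$ are below $x-2$. By (K2), there are at most $13\varepsilon m$.
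- Those of value at least $x-1$ are above $y+2$. By the mirror statement, there are at most $13\varepsilon m$.
- The rest have density at most $L(x-1)-\bar L(y+1)\le\sigma(x)-\sigma(y)+2\varepsilon\le6\varepsilon$.

The total is at most $32\varepsilon m<m/2$.

*(K4).* The case $m=1$ is trivial. Otherwise the class has at least two elements, so all its members have score at least $p(x)-2\varepsilon$. The average score on $X$ is $1/2$, so $p(x)\le5/9+2\varepsilon$. By (2), $L(x-1)\le5/9+3\varepsilon<0.6$. ∎

## 5 LOWER BOUNDS

We first show that the guarantees of Theorems 4.2 and 4.4 cannot be combined at near-linear cost.

**Theorem 5.1.** *Let $d\ge2$, $a<2$, and $b<3$. For every randomized algorithm that makes at most $Q$ comparisons, there are an input and an adaptive adversary for which it returns an $(a,b)$-skyline with probability at most $\frac12+14Q/n^{3/2}$. In particular, success probability $2/3$ requires $Q\ge n^{3/2}/84$.*

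*Proof.* We give a distribution over inputs and adversaries. By averaging, it suffices to bound the success probability of a deterministic algorithm under this distribution.

*The input.* Choose $\lambda<1$ with $2\lambda>a$ and $3\lambda>b$. Pick a uniform ordered pair $(x,y)$ of distinct *special* elements. Give every other element $z$ an independent uniform type $T(z)\in\{1,2\}$. The first two coordinates are as follows.

| $x$ | $y$ | type 1 | type 2 |
|---|---|---|---|
| $(3\lambda,3\lambda)$ | $(0,0)$ | $(2\lambda,\lambda)$ | $(\lambda,2\lambda)$ |

Further coordinates copy the first. A sufficiently small perturbation makes coordinates distinct without affecting the argument. Every $(a,b)$-skyline contains $x$ and omits $y$.

*The adversary.* If $x$ and $y$ are compared, $x$ wins in all dimensions. For every other pair, the winner in dimension 1 loses in dimension 2 and wins in all further dimensions. So we describe only dimension 1. We may assume that a query reveals all dimensions and that no pair is queried twice.

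An element is *light* until it has been in $\Delta=\lceil\sqrt n\rceil$ queries, and *heavy* afterwards. When an ordinary element $z$ becomes heavy, it receives a *label*. If $z$ has not yet met a special element, the label is $T(z)$. Otherwise it is a fresh uniform member of $\{1,2\}$. The answers are these.

- An ordinary element beats a special one exactly when its type is 1.
- Between a heavy and a light ordinary element, the heavy one wins exactly when its label is 1.
- Every other query between ordinary elements is decided by a fair coin.

In every dimension, each declared winner is at most $\lambda$ below the loser. So the answers are legal.

*A reference process.* Consider the process with no special elements, in which every label is a fresh uniform bit and only the last two rules are used. Call a transcript *bad* for the unordered pair $\{x,y\}$ if one of the following occurs.

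1. The pair $\{x,y\}$ is queried.
2. One of $x,y$ becomes heavy.
3. Some $z$ is compared with both, and is light in the first of these two queries.

Fix $(x,y)$. As long as the transcript is not bad, the adversary's answers have the law of the reference process. To see this, note that the special elements are light, and consider how each type $T(z)$ is used.

Suppose that $z$ meets a special element while $z$ is light. Then $T(z)$ has not been used before, and it acts as the fair coin for that query. Any later label of $z$ is fresh. A second use of $T(z)$ would make the transcript bad.

Otherwise $T(z)$ is unused until $z$ becomes heavy. It then acts as a fresh label, and it governs the queries of $z$ against ordinary light elements and special elements alike.

Consequently, a complete transcript that is not bad for $\{x,y\}$ has the same probability under $(x,y)$, under $(y,x)$, and under the reference process. Its output is correct for at most one of the two orders. The success probability is therefore at most $\frac12+\frac\gamma2$, where $\gamma$ is the probability that a reference transcript is bad for an independent uniform pair.

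*Counting bad pairs.* Fix a transcript. Condition 1 holds for at most $Q$ pairs. At most $2Q/\Delta$ elements become heavy, so condition 2 holds for at most $2Qn/\Delta$ pairs. Condition 3 holds for at most $\sum_z\Delta\deg(z)\le2Q\Delta$ pairs, where $\deg(z)$ counts the queries that involve $z$.

The total is at most $7Q\sqrt n$. Since $\binom n2\ge n^2/4$, we get $\gamma\le28Q/n^{3/2}$. ∎

The proof applies to any task that must tell $x$ from $y$. This includes the sorting step of SortedDims. So Theorem 4.2 cannot be obtained by giving that algorithm a faster sorter with error 2.

The remaining bounds are elementary. Part (b) uses the example of Acharya et al. [1].

**Proposition 5.2.** *Let $d\ge1$, $n\ge5$, and $a,b\ge0$. The worst-case probability that an algorithm returns an $(a,b)$-skyline is at most:*

*(a) $1/2$, if $a<1$;*

*(b) $3/5$, if $b<2$;*

*(c) $(2Q+1)/n$, if it makes at most $Q$ comparisons.*

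*Proof.* We use the same values and answers in all dimensions, and break ties in values by small perturbations.

(a) Let $u$ beat $v$, and put all other elements far below both. If $u$ exceeds $v$ by $b+1$, then $v$ must be omitted. If $v$ exceeds $u$ by an amount in $(a,1)$, then $v$ must be included. The answers are the same in both cases.

(b) Let $m\in\{n,n-1\}$ be odd, and put any extra element far below the others. Arrange $m$ elements in a circle, each beating the next $(m-1)/2$. Choose $\lambda<1$ with $2\lambda>b$. Give a uniformly random element the value $2\lambda$, the elements it beats the value $0$, and the rest the value $\lambda$. The answers are legal and do not depend on this choice. A correct output contains an element of the circle and no element of value $0$. Any fixed element of the circle has value $0$ with probability $(m-1)/(2m)\ge2/5$.

(c) Start from any input with correct answers, and move a uniformly random element far above the rest. The only correct output is now that element alone. Fix the algorithm's coins. Its run on the original input touches at most $2Q$ elements. If the moved element is not among them, the output is unchanged, and that output is correct for at most one choice. ∎

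*Proof of Theorem 1.1.* The impossible entries follow from Proposition 5.2(a) and (b). The entry $\tilde\Theta(n^{3/2})$ follows from Theorems 4.6 and 5.1. Every remaining pair $(a,b)$ is coordinatewise at least $(2,2)$ or at least $(1,3)$. Theorem 4.2 or 4.4 gives its upper bound, and Proposition 5.2(c) gives its lower bound. ∎

## 6 CONCLUSION AND FUTURE WORK

In every fixed dimension $d\ge2$, the best attainable accuracy, $(1,2)$, costs $\tilde\Theta(n^{3/2})$ comparisons against an adaptive adversary, even with randomization. Conceding one full threshold in either measure makes the cost near-linear. Conceding less than one in both leaves the exponent unchanged.

Our bounds give the same exponents, up to $n^{o(1)}$ factors, whenever $2\le d=o(\log n/\log\log n)$. Only Theorem 4.2 depends exponentially on $d$. We do not know whether accuracy $(2,2)$ can be achieved with $n\cdot\mathrm{poly}(d,\log n)$ comparisons.

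The constants and logarithmic factors are large, especially in Theorem 4.4, and we have not evaluated the algorithms experimentally. Reducing these factors enough for use with real workers is a second open problem.

## REFERENCES

[1] Acharya, J., Falahatgar, M., Jafarpour, A., Orlitsky, A., and Suresh, A. T. Maximum selection and sorting with adversarial comparators. *J. Mach. Learn. Res. 19* (2018). arXiv:1606.02786.

[2] Ajtai, M., Feldman, V., Hassidim, A., and Nelson, J. Sorting and selection with imprecise comparisons. *ACM Trans. Algorithms 12*, 2 (2015).

[3] Alon, N., and Roichman, Y. Random Cayley graphs and expanders. *Random Structures & Algorithms 5*, 2 (1994).

[4] Anagnostopoulos, A., Fazzone, A., and Vettraino, G. Skyline in crowdsourcing with imprecise comparisons. In *CIKM* (2021).

[5] Asudeh, A., Zhang, G., Hassan, N., Li, C., and Zaruba, G. V. Crowdsourcing Pareto-optimal object finding by pairwise comparisons. In *CIKM* (2015).

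[6] Bentley, J. L. Multidimensional divide-and-conquer. *Commun. ACM 23*, 4 (1980).

[7] Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. Occam's razor. *Inf. Process. Lett. 24*, 6 (1987).

[8] Groz, B., Mallmann-Trenn, F., Mathieu, C., and Verdugo, V. Skyline computation with noisy comparisons. In *IWOCA* (2020).

[9] Groz, B., and Milo, T. Skyline queries with noisy comparisons. In *PODS* (2015).

[10] Kannan, R., Vempala, S., and Vetta, A. On clusterings: Good, bad and spectral. *J. ACM 51*, 3 (2004).

[11] Kung, H. T., Luccio, F., and Preparata, F. P. On finding the maxima of a set of vectors. *J. ACM 22*, 4 (1975).

[12] Miller, N. R. A new solution set for tournaments and majority voting. *Am. J. Polit. Sci. 24*, 1 (1980).

[13] Sinclair, A., and Jerrum, M. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inf. Comput. 82*, 1 (1989).

[14] Trevisan, C. Sorting and selection in rounds with adversarial comparisons. In *SODA* (2024). arXiv:2310.09483.
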